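# Counting the Modes of the Posterior in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

After one observation, the exact posterior over the weights of a Sum-Product Network (SPN) is a mixture that can have exponentially many components. We ask how many modes it has. The number of components is a poor guide: $K$ components can produce $\binom{K}{K/2}$ modes, and exponentially many components can produce just one. The controlling quantity is $r=DL/(\alpha-1)$, where $D$ is the number of observations, $L$ is the largest number of sum edges in an induced tree, and $\alpha$ is the Dirichlet hyperparameter. We prove three results. 1) The posterior is unimodal for all networks and data if and only if $\alpha\ge 1+D(L-1)/2$. 2) For large $r$ and small $\varepsilon/r$, the largest possible number of $\varepsilon$-separated modes is $(r/\varepsilon)^{\Theta(r)}$, and the upper bound does not depend on the size of the network. 3) Restarted stochastic approximation EM comes within $\varepsilon$ of the highest log-posterior per observation in time $(r/\varepsilon)^{O(r)}$ times a factor linear in the network and the data. An exponential dependence on $r$ is necessary under the Exponential Time Hypothesis. As a by-product, we construct mixtures of $K$ unit-covariance Gaussians with at least $2^{\sqrt K-1}$ modes.

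## 1 Introduction

Sum-Product Networks [17] are latent variable models in which marginal inference takes linear time. An SPN is a mixture over its induced trees [23], so one observation turns a product of Dirichlet priors into a mixture with up to one component per tree. Online Bayesian methods replace this mixture by a single product with matching moments [18]. Zhao and Gordon [22] showed that the required moments can be computed in linear time on any network. The heading of their Section 3.1 attributes exponentially many *modes* to the posterior, but the argument under it counts *components*. The distinction matters, since moment matching replaces the posterior by a unimodal density and local search stops at a mode. How many modes are there?

Earlier work says little about this. For a single sum node with hyperparameters at least one, the posterior is log-concave (see Sontag and Roy [20]). For general algebraic models one can count complex critical points [4], but the resulting bounds are exponential in the number of parameters. The relation between modes and components has mostly been studied for Gaussian mixtures [2]. Mixtures of $K$ Gaussians with a common covariance can have more than $K$ modes [3], and the maximum for $K=3$ was recently shown to be four [15]. For large $K$, the best lower bound we know is about $K^{1.26}$, due to Edelsbrunner, Fasy and Rote [8]. On the algorithmic side, the standard guarantees for EM [7], for the concave-convex procedure [23] and for stochastic approximation EM [6] are local. Efficient parameter learning is known for deterministic circuits, and Leland and Choi [11] list it as open for decomposable ones.

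In this paper we find the exact prior strength at which a second mode can first appear. We then bound the number of separated modes for every prior strength, tightly up to the constant in the exponent. The bound does not involve the number of weights. Its proof has three ingredients: 1) at critical points, the divergence between two distributions over induced trees is controlled by their edge marginals; 2) edge marginals can be estimated from a number of sampled trees that does not depend on the network size; 3) the same sample therefore identifies a critical point while carrying little information about it, so there cannot be many critical points. As an application, we obtain a global guarantee for stochastic approximation EM and a nearly matching hardness result.

## 2 Preliminaries

We write $|\mathcal S|$ for the number of nodes plus edges of a network $\mathcal S$. Logarithms are natural, $H$ denotes entropy, and $h(t)=t\log t$.

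### 2.1 Sum-Product Networks and Their Posteriors

An SPN is a rooted directed acyclic graph of sum and product nodes whose leaves are univariate distributions. We assume that the children of a sum node involve the same variables (completeness) and that those of a product node involve disjoint variables (decomposability). Let $E$ be the set of edges leaving sum nodes. The weights $w_k=(w_{k,j})_j$ of a sum node $k$ are positive and sum to one, so $w$ ranges over a product $\Omega$ of open simplices.

An *induced tree* is obtained by descending from the root, keeping one child of each sum node and all children of each product node. We identify a tree $T$ with its set of sum edges and put $L=\max_T|T|$. If there are $n$ variables, sums and products alternate, and every product has at least two children, then $L\le 2n-1$. The likelihood of an observation $x$ is [23]

$$V(x;w)=\sum_T c_T(x)\prod_{e\in T}w_e,$$

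where $c_T(x)\ge0$ is the product of the leaf values in $T$.

Give the sum nodes independent Dirichlet priors with hyperparameters $\alpha_e>1$. The prior is *symmetric* if all $\alpha_e$ equal one number $\alpha$. Let $x_1,\dots,x_D$ be observations of positive likelihood, and put $b_e=(\alpha_e-1)/D$. The posterior density is proportional to $e^{Df(w)}$, where

$$f(w)=\sum_{e\in E}b_e\log w_e+\frac1D\sum_{i=1}^D\log V(x_i;w).$$

A *mode* is a local maximum of $f$ on $\Omega$. Since $f\to-\infty$ at the boundary, a global mode exists. For $D=1$ we speak of the *one-step posterior*. It is a mixture of products of Dirichlets, with one *component* for each tree having $c_T(x_1)>0$. If densities are instead taken in softmax coordinates [13], the analysis applies to all $\alpha_e>0$ with $b_e=\alpha_e/D$.

**Definition 1.** The *leverage* of the posterior is $r=\max_T\sum_{e\in T}1/b_e$.

One bottom-up max-plus pass computes $r$. For a symmetric prior, $r=DL/(\alpha-1)$.

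### 2.2 Distributions over Induced Trees

Choose an observation uniformly, and then a tree from its conditional distribution:

$$Q_w(i,T)=\frac{c_T(x_i)\prod_{e\in T}w_e}{D\,V(x_i;w)}.$$

The support of $Q_w$ does not depend on $w$. Let $\rho$ range over distributions on this support under which $i$ is uniform. Put $\lambda_e(\rho)=\Pr_\rho(e\in T)$ and $\lambda(w)=\lambda(Q_w)$. For $D=1$, $\lambda(w)$ is the vector of edge importances that [22] computes in two passes.

For $v\in[0,\infty)^E$, define weights by

$$W(v)_{k,j}=\frac{b_{k,j}+v_{k,j}}{\sum_{j'}(b_{k,j'}+v_{k,j'})}.$$

Since $w_e\,\partial f/\partial w_e=b_e+\lambda_e(w)$, a point $w$ is critical for $f$ on $\Omega$ exactly when $w=W(\lambda(w))$.

We use the free energy of Neal and Hinton [14]:

$$\Psi(w,\rho)=f(w)-\mathrm{KL}(\rho\,\|\,Q_w)=\sum_e\big(b_e+\lambda_e(\rho)\big)\log w_e+\mathbb E_\rho\log\frac{c_T(x_i)}{D\rho(i,T)}.\tag{1}$$

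Let $G(\rho)=\max_w\Psi(w,\rho)$, which is attained at $W(\lambda(\rho))$. Then $f(w)\le G(Q_w)$ and $\max f=\max G$.

**Lemma 1.** If $\rho$ is a local maximum of $G$, then $w=W(\lambda(\rho))$ is a mode, $Q_w=\rho$ and $f(w)=G(\rho)$. In particular, distinct local maxima of $G$ give distinct modes.

*Proof.* We have $\Psi(w,\cdot)\le G$, with equality at $\rho$. So $\rho$ is a local maximum of the strictly concave function $\Psi(w,\cdot)$, which forces $\rho=Q_w$. For $w'$ near $w$, we get $f(w')\le G(Q_{w'})\le G(\rho)=f(w)$. ∎

In all our examples $D=1$ and $c_T\in\{0,1\}$. In that case

$$G(\rho)=H(\rho)+\sum_k\phi\big(b_k+\lambda_k(\rho)\big),\qquad \phi(v)=\sum_jh(v_j)-h\Big(\sum_jv_j\Big),\tag{2}$$

where $b_k$ and $\lambda_k$ collect the coordinates of the edges leaving node $k$.

## 3 Dimension-Free Mode Counting

### 3.1 A Strong Prior Leaves One Mode

The curvature of the log-likelihood is bounded by a variance over induced trees. That variance can be bounded without reference to the number of trees.

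**Theorem 1.** If $r(L-1)\le2L$, the posterior is log-concave and has exactly one mode. For a symmetric prior, this condition reads

$$\alpha\ge1+D(L-1)/2.$$

For all $L\ge2$, $D\ge1$ and $1<\alpha<1+D(L-1)/2$, some tree-structured network and data set with these parameters give at least two modes.

*Proof.* Differentiate along a line $w_e(s)=w_e(1+su_e)$ at $s=0$. The prior contributes $-\sum_eb_eu_e^2$ to $f''$. Fix an observation, draw $T$ from $Q_w(\cdot\mid i)$, and let $U=\sum_{e\in T}u_e$. Since $\sum_{e\in T}u_e^2\ge U^2/L$,

$$(\log V)''=\mathbb E\Big[U^2-\sum_{e\in T}u_e^2\Big]-(\mathbb EU)^2\le(1-1/L)\operatorname{Var}U.$$

Let $P_+$ and $P_-$ be the sums of $b_eu_e^2$ over the positive and the negative $u_e$. By Cauchy–Schwarz, $-\sqrt{rP_-}\le U\le\sqrt{rP_+}$. Hence

$$\operatorname{Var}U\le\tfrac r4\big(\sqrt{P_+}+\sqrt{P_-}\big)^2\le\tfrac r2\sum_eb_eu_e^2.$$

So $f$ is concave under the stated condition. If it had two modes, it would be constant between them. By analyticity it would then be constant on the whole chord of $\Omega$ through them, contradicting $f\to-\infty$ at the boundary.

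For the converse, take a naive Bayes model with two classes and $L-1$ features, each with $q$ values. Represent each class-conditional distribution by a sum node over indicators. With $D$ identical observations, $f$ is the same as for one observation with $b=(\alpha-1)/D$. Only two trees have $c_T>0$. If they have probabilities $p$ and $1-p$, then up to a constant, (2) equals

$$H(p)+L\,[h(b+p)+h(b+1-p)]-(L-1)\,[h(qb+p)+h(qb+1-p)].$$

This function is symmetric about $p=1/2$, where its second derivative is

$$-4+\frac{2L}{b+1/2}-\frac{2(L-1)}{qb+1/2}.$$

If $b<(L-1)/2$, this is positive for large $q$. Then $G$ has at least two global maxima, and Lemma 1 applies. ∎

### 3.2 Modes Can Outnumber Components Exponentially

Below the threshold, one might hope that each component contributes at most one mode. To show how badly this fails, we introduce a construction that also gives our later lower bounds.

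A *skeleton* $\mathcal K$ is an SPN with indicator leaves over binary variables $Y_1,\dots,Y_d$. Fix $\gamma>0$ and $b\ge1$. For each $j$, create $\lceil2\gamma b\rceil$ new binary variables, and give each of them two separate sum nodes over its indicators. Replace the leaves $[Y_j=1]$ by the product of the first nodes of these pairs, and the leaves $[Y_j=0]$ by the product of the second nodes. The result $\mathcal K(\gamma,b)$ is complete and decomposable. We give it the symmetric prior $\alpha=1+b$ and observe the all-ones vector once.

The components of this posterior correspond to the induced trees of $\mathcal K$. Let $\rho_0$ be their distribution when all weights of $\mathcal K$ are uniform. Let $y_j$ be the probability under $\rho$ that the tree sets $Y_j=1$.

**Lemma 2.** The posterior of $\mathcal K(\gamma,b)$ has leverage at most $2\gamma d+|\mathcal K|/b$. Uniformly in $\rho$,

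$$G(\rho)=\text{const}+G_\infty(\rho)+O\Big(\frac{(1+\gamma)|\mathcal K|}{b}\Big),\qquad G_\infty(\rho)=-\mathrm{KL}(\rho\,\|\,\rho_0)-\gamma\sum_{j=1}^dy_j(1-y_j).$$

*Proof.* Each tree contains $d\lceil2\gamma b\rceil$ new sum edges, which gives the bound on leverage.

The Hessian of $\phi$ at $v$ lies between $0$ and $\operatorname{diag}(1/v_j)$. Hence a skeleton sum node with $q$ children, visited with probability $\Lambda$, contributes $\text{const}-\Lambda\log q+O(1/b)$ to (2). The terms $-\Lambda\log q$ add up to $\mathbb E_\rho\log\rho_0$. Together with $H(\rho)$, they give $-\mathrm{KL}(\rho\|\rho_0)$.

Up to a constant, the new nodes for $Y_j$ contribute $\lceil2\gamma b\rceil\,[\psi(y_j)+\psi(1-y_j)]$, where $\psi(y)=h(b+y)-h(2b+y)$. Since $\psi''=1/(2b)+O(1/b^2)$ on $[0,1]$, this contribution has second derivative $2\gamma+O((1+\gamma)/b)$. It takes equal values at $0$ and $1$, so it equals $\text{const}-\gamma y_j(1-y_j)+O((1+\gamma)/b)$. ∎

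**Theorem 2.**

(a) For every even $K$, some tree-structured network of size $O(K)$ with $256K$ induced trees has a one-step posterior with $K$ components and at least $\binom K{K/2}$ modes.

(b) Let $K\ge64$ be a power of four. For every sufficiently large $\alpha$, some network with the symmetric prior $\alpha$ has a one-step posterior with $K$ components and at least $2^{\sqrt K-1}$ modes.

*Proof.* (a) Take a naive Bayes model with $K$ classes and eight binary features. Set $b_e=16a$ at the root and $b_e=a$ elsewhere, with $a$ chosen below. Write the class probabilities as $\rho_t=az_t$. Then (2) becomes $\text{const}+a\sum_t\chi(z_t)$, where

$$\chi(z)=-h(z)+h(16+z)+8h(1+z)-8h(2+z).$$

The second derivative

$$\chi''(z)=\frac8{(1+z)(2+z)}-\frac{16}{z(16+z)}$$

has the sign of $-z^2+10z-4$. So $\chi'$ decreases from $+\infty$, then increases, and then decreases again. Hence there are $z'<z''$ with $\chi'(z')=\chi'(z'')$ and with $\chi''<0$ at both points.

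Put $a=2/(K(z'+z''))$. Every vector with half its entries equal to $az'$ and half equal to $az''$ is a critical point of $G$ on the simplex, with negative definite Hessian. Lemma 1 turns these points into modes.

(b) Let $d=\sqrt K-1$. We use a standard family of $K$ sign vectors $\sigma\in\{\pm1\}^d$ in which any four coordinates are independent and uniform [1]. Explicitly, $\sigma_j=(-1)^{\operatorname{Tr}(uj+u'j^3)}$, where $j$ ranges over the nonzero elements of the field of order $\sqrt K$ and $(u,u')$ ranges over all pairs of elements. Let $\mathcal K$ be a sum of $K$ products of indicators, one for each vector, with $2Y_j-1=\sigma_j$.

Put $s=\mathbb E_\rho\sigma$ and $\gamma=2(1+\eta)$. Then

$$G_\infty(\rho)=\text{const}-\mathrm{KL}(\rho\,\|\,\rho_0)+(1+\eta)|s|^2/2.$$

Four-wise independence shows that the cumulant generating function of $\sigma$ agrees with $\sum_j\log\cosh v_j$ through order four:

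$$\log\mathbb E_{\rho_0}e^{v\cdot\sigma}=\tfrac12|v|^2-\tfrac1{12}\sum_jv_j^4+O(|v|^5).\tag{3}$$

Here and below, implied constants may depend on $K$. The minimum of $\mathrm{KL}(\rho\|\rho_0)$ for a given $s$ is the Legendre transform of (3). For small $s$, the optimizing $v$ is $s+O(|s|^3)$, so this minimum is $\frac12|s|^2+\frac1{12}\sum_js_j^4+O(|s|^5)$.

Write $s=\sqrt{3\eta}\,z$. For bounded $z$, the maximum of $G_\infty$ given $z$ is therefore

$$\text{const}-\tfrac34\eta^2\sum_j(z_j^2-1)^2+O(\eta^{5/2}).$$

For each $\zeta\in\{\pm1\}^d$, consider the compact set of $\rho$ with $|z-\zeta|_\infty\le1/2$. These sets are disjoint. For small $\eta$, the best value with $z=\zeta$ exceeds every value with $|z-\zeta|_\infty=1/2$ by at least $\eta^2/3$. Fix such an $\eta$. By Lemma 2, a positive gap persists for $G$ once $b$ is large. So each of the $2^d$ sets contains a local maximum of $G$. ∎

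**Remark.** The same vectors give a result for Gaussians. Mix the $K$ distributions $\mathcal N(\sqrt{1+\eta}\,\sigma,I)$ with equal weights. The log-density at $v/\sqrt{1+\eta}$ equals (3) minus $|v|^2/(2(1+\eta))$, up to a constant. The substitution $v=\sqrt{3\eta}\,z$ yields the same quartic as above. For small $\eta$, the mixture thus has at least $2^{\sqrt K-1}$ modes, compared with the roughly $K^{1.26}$ modes constructed in [8].

### 3.3 Reduction from Mode Counting to Mean Estimation

We count modes at a given resolution. Section 3.5 shows that this is necessary for any bound in terms of $r$ alone. Define

$$J(w,w')=\mathrm{KL}(Q_w\|Q_{w'})+\mathrm{KL}(Q_{w'}\|Q_w)=\sum_e\big(\lambda_e(w)-\lambda_e(w')\big)\log\frac{w_e}{w'_e}.\tag{4}$$

A set of points is *$\varepsilon$-separated* if $J\ge\varepsilon$ for every pair. The next lemma shows that modes divided by a valley of depth $\varepsilon/4$ are $\varepsilon$-separated.

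**Lemma 3.** Any $w,w'\in\Omega$ are joined by a path in $\Omega$ along which $f\ge\min\{f(w),f(w')\}-J(w,w')/4$.

*Proof.* The formula for $f$ makes sense for all positive weights. It is increasing in each weight and convex in $\log w$. Let $F(s)$ be its value at the weights $w_e^{1-s}(w_e')^s$. Then $F$ is convex, and $F'(1)-F'(0)=J(w,w')$ by (4). Averaging the tangent bounds at $0$ and $1$, with coefficients $1-s$ and $s$, gives

$$F(s)\ge(1-s)F(0)+sF(1)-s(1-s)J(w,w').$$

By the AM–GM inequality, the interpolated weights sum to at most one at each node. Normalizing them can only increase $f$. ∎

**Definition 2.** The *effective dimension* of $w$ is

$$\Gamma(w)=\sum_e\log\Big(1+\frac{\lambda_e(w)}{b_e}\Big).$$

The ratio $\lambda_e/b_e$ is the expected number of uses of edge $e$ in the data, divided by its pseudo-count $\alpha_e-1$. Thus $\Gamma$ plays a role similar to MacKay's number of well-determined parameters [12]. Since $\sum_e\lambda_e/b_e=\mathbb E\sum_{e\in T}1/b_e\le r$, Jensen's inequality gives

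$$\Gamma(w)\le|E|\log(1+r/|E|)\le r.\tag{5}$$

Put $\omega_e(s)=s^{-1}\log(1+s/b_e)$, with $\omega_e(0)=1/b_e$. We measure the error of an estimate $v$ of $\lambda$ by

$$\ell(\lambda,v)=\sum_e\omega_e(\lambda_e)(\lambda_e-v_e)^2.$$

By concavity, $\omega_e$ is decreasing, and the slope of $\log(b_e+\cdot)$ between $s$ and $t$ is at most its slope between $0$ and $\max\{s,t\}$. Hence, for $s,t\ge0$,

$$(s-t)\log\frac{b_e+s}{b_e+t}\le\min\{\omega_e(s),\omega_e(t)\}\,(s-t)^2.\tag{6}$$

The key observation is that at critical points the weights in (4) are determined by the edge marginals through $W$.

**Lemma 4.** For critical points $w,w'$ and any vector $v$,

$$J(w,w')\le2\ell(\lambda(w),v)+2\ell(\lambda(w'),v).$$

*Proof.* Let $\beta=b+\lambda(w)$ and $B_k=\sum_j\beta_{k,j}$, and define $\beta'$ and $B'_k$ in the same way. Criticality gives $w_{k,j}=\beta_{k,j}/B_k$, so (4) becomes

$$J(w,w')=\sum_e(\beta_e-\beta'_e)\log\frac{\beta_e}{\beta'_e}-\sum_k(B_k-B'_k)\log\frac{B_k}{B'_k}.$$

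Every term of the second sum is nonnegative. Apply (6) to the first sum, and use $(s-t)^2\le2(s-v_e)^2+2(t-v_e)^2$. ∎

Given trees $T_1,T_2,\dots$, define the shrunken empirical marginals

$$v^{(m)}=\frac1{m+1}\sum_{t=1}^m\mathbf 1_{T_t},\qquad v^{(0)}=0.\tag{7}$$

**Lemma 5.** If the trees are drawn independently from $Q_w$, then $\mathbb E\,\ell(\lambda(w),v^{(m)})\le\Gamma(w)/(m+1)$ for all $m\ge0$.

*Proof.* For each edge,

$$\mathbb E\big(v^{(m)}_e-\lambda_e\big)^2=\frac{m\lambda_e(1-\lambda_e)+\lambda_e^2}{(m+1)^2}\le\frac{\lambda_e}{m+1}.$$

Multiply by $\omega_e(\lambda_e)$ and sum over $e$. ∎

### 3.4 Counting by Mutual Information

Suppose that trees are sampled from an unknown critical point. By Lemma 5, the sample locates its edge marginals. By Lemma 4, all critical points consistent with the sample then predict the next tree almost identically. The information in each new tree therefore decays like $1/m$.

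**Theorem 3.** Let $0<\varepsilon\le R$. For every network and data set, an $\varepsilon$-separated set of critical points of effective dimension at most $R$ has at most

$$4\,(22R/\varepsilon)^{4R}$$

elements. In particular, the bound with $R=r$ applies to every $\varepsilon$-separated set of modes.

*Proof.* Let the set have $N$ elements, and draw $\Theta$ uniformly from it. Given $\Theta$, draw $Z_1,Z_2,\dots$ independently from $Q_\Theta$.

Fix $m\ge0$, and let $\Theta'$ be a conditionally independent copy of $\Theta$ given $Z_{\le m}$. The conditional law of $Z_{m+1}$ given $Z_{\le m}$ is the conditional average of $Q_{\Theta'}$. By convexity of KL and symmetry,

$$I(\Theta;Z_{m+1}\mid Z_{\le m})\le\mathbb E\,\mathrm{KL}(Q_\Theta\|Q_{\Theta'})=\tfrac12\,\mathbb E\,J(\Theta,\Theta').$$

Apply Lemma 4 with $v=v^{(m)}$. The pairs $(\Theta,Z_{\le m})$ and $(\Theta',Z_{\le m})$ have the same law, so Lemma 5 bounds the right side by $2R/(m+1)$. With $M=\lfloor8R/\varepsilon\rfloor$, the chain rule gives

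$$I(\Theta;Z_{\le M})\le2R\log(eM).$$

Now estimate $\Theta$ by a point $w$ of the set that minimizes $\ell(\lambda(w),v^{(M)})$. If this estimate is wrong, Lemma 4 gives $\varepsilon\le4\ell(\lambda(\Theta),v^{(M)})$. By Lemma 5 and Markov's inequality, this has probability at most $4R/(\varepsilon(M+1))\le1/2$. Fano's inequality then gives

$$I(\Theta;Z_{\le M})\ge\tfrac12\log N-\log2.$$

Thus $N\le4(eM)^{4R}$, and $8e<22$. The last assertion follows from (5). ∎

**Remark.** Approximating a mean by a few samples is Maurey's empirical method [16]. The links between packing numbers, mutual information and cumulative prediction error were developed by Haussler and Opper [9] and by Yang and Barron [21]. Counting all possible samples, as in Maurey's method, would give a bound that grows with the number of trees. Lemma 4 removes that dependence.

### 3.5 A Matching Lower Bound

Both $r$ and $\varepsilon$ enter Theorem 3 in the right way. We build a ring of modes at constant leverage and then take products of rings.

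**Theorem 4.** For $r\ge257$ and $0<\varepsilon\le10^{-6}r$, the largest number of $\varepsilon$-separated modes of a posterior with leverage at most $r$ is $(r/\varepsilon)^{\Theta(r)}$. The lower bound is attained by global modes of a one-step posterior with a symmetric prior.

*Proof.* The upper bound is Theorem 3.

*One ring.* Let $K$ be a multiple of $32$. Let the skeleton be a sum of $K$ products, indexed by $t\in\mathbb Z_K$, over variables $Y_j$ with $j\in\mathbb Z_K$. Product $t$ sets $Y_j=1$ exactly when $t-j\in\{0,\dots,K/2-1\}$ modulo $K$. Two products $t,t'$ disagree on $2\operatorname{dist}(t,t')$ variables, where $\operatorname{dist}$ is cyclic distance. With $\gamma=128/K$, we obtain

$$G_\infty(\rho)=-\mathrm{KL}(\rho\,\|\,\rho_0)-\frac{128}K\,\mathbb E\operatorname{dist}(t,t'),$$

where $t,t'$ are independent draws from $\rho$. The uniform distribution on an arc of $K/32$ points has $G_\infty\ge-\log32-4>-7.5$.

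For large $b$, Lemma 2 shows that the leverage is at most $257$ and that a global maximizer $\rho$ of $G$ has $G_\infty(\rho)\ge-8$. Hence $\mathbb E\operatorname{dist}(t,t')\le K/16$. Since $1-\cos\theta\le|\theta|$,

$$\big|\mathbb E_\rho e^{2\pi\mathrm i t/K}\big|^2=\mathbb E\cos\frac{2\pi(t-t')}K\ge1-\frac\pi8>\frac9{16}.$$

The function $G$ is invariant under rotations, so all $K$ rotations of $\rho$ are global maxima. The Fourier coefficients of two different rotations differ by at least $\frac34\cdot\frac4K=3/K$, and this is a lower bound on their $\ell_1$ distance. By Lemma 1 and Pinsker's inequality, we obtain $K$ global modes with pairwise $J\ge9/K^2$.

*Products of rings.* Put $g=\lfloor r/257\rfloor\ge r/514$, so that $g/\varepsilon\ge1024$. Choose a multiple $K$ of $32$ between $\sqrt{g/\varepsilon}$ and $2\sqrt{g/\varepsilon}$. Join $g$ rings on disjoint variables by a product node. Then $f$, $J$ and the leverage all add over the copies, and each word in $\mathbb Z_K^g$ gives a global mode.

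A Hamming ball of radius $g/2$ contains at most $2^gK^{g/2}$ words. Greedy selection therefore gives at least $(K/4)^{g/2}\ge K^{g/4}$ words at pairwise distance at least $g/2$. Their modes satisfy $J\ge9g/(2K^2)\ge\varepsilon$. Their number is at least $(g/\varepsilon)^{g/8}$, which is $(r/\varepsilon)^{\Omega(r)}$ because $g/\varepsilon\ge\sqrt{r/\varepsilon}$. ∎

**Remark.** A single ring shows that, without a resolution, the number of modes is unbounded even for $r\le257$.

Exponentially many modes can also be divided by deep valleys. Take the skeleton consisting of one sum node over one binary variable, with $\gamma=8$. Then $G_\infty$ equals $-2$ at $y=1/2$ and $-\log2$ at $y=0$. For large $b$, the leverage is at most $17$, and there is a global mode on each side of $y=1/2$. A product of $g$ copies has at least $2^g$ global modes. Any path between two of the modes so obtained crosses $y=1/2$ in some copy. There $f$ is at least $1$ below its maximum, because $f(w)\le G(Q_w)$. Together with Lemma 3 and Theorem 3, this places the largest number of modes divided by valleys of depth one between $2^{\Omega(r)}$ and $2^{O(r\log r)}$.

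## 4 Applications in MAP Estimation

We now look for the highest mode, the maximum a posteriori (MAP) weights. This differs from finding the most probable assignment of the variables under fixed weights, whose hardness is studied in [5].

Section 3 suggests estimating edge marginals from trees sampled at the global mode. That mode is unknown, so Algorithm 1 samples at the current estimate instead. This is a single-observation form of stochastic approximation EM [6], and our contribution is its analysis.

**Algorithm 1: Stochastic approximation EM for SPNs**

*Input:* network $\mathcal S$, prior, observations, and number of steps $M$.

1. Set $v^{(0)}=0$.
2. For $m=0,\dots,M-1$, draw $(i,T_{m+1})$ from $Q_{W(v^{(m)})}$ and form $v^{(m+1)}$ by (7).
3. Return $W(v^{(M)})$.

Each step costs $O(|\mathcal S|)$ operations. We draw $i$, compute all node values $V_k$ on $x_i$, and descend from the root, choosing child $j$ of sum node $k$ with probability $w_{k,j}V_j/V_k$.

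One inequality controls both the quality of the output and the cost of sampling at the wrong point.

**Lemma 6.** Let $w^*$ be a global mode, let $v\ge0$, and put $w=W(v)$. Then

$$\big[f(w^*)-f(w)\big]+\mathrm{KL}(Q_{w^*}\|Q_w)\le\ell(\lambda(w^*),v),$$

and both terms on the left are nonnegative.

*Proof.* Put $\beta^*=b+\lambda(w^*)$ and $\beta=b+v$, with node totals $B_k^*$ and $B_k$. Let $\delta(s,t)=s\log(s/t)-s+t\ge0$. By (1), the left side equals

$$\Psi(w^*,Q_{w^*})-\Psi(w,Q_{w^*})=\sum_e\beta_e^*\log\frac{w_e^*}{w_e}=\sum_e\delta(\beta_e^*,\beta_e)-\sum_k\delta(B_k^*,B_k).$$

Drop the last sum, use $\delta(s,t)\le\delta(s,t)+\delta(t,s)=(s-t)\log(s/t)$, and apply (6). ∎

**Theorem 5.** Suppose that some global mode has effective dimension at most $R$, as is always true for $R=r$. Let $0<\varepsilon\le R$ and $M=\lfloor2R/\varepsilon\rfloor$. Algorithm 1 returns $w$ with $f(w)\ge\max f-\varepsilon$ with probability at least $\frac14(\varepsilon/(6R))^{2R}$. Independent restarts find such a point with probability at least $0.95$ in

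$$O\big((6R/\varepsilon)^{2R}\,(R/\varepsilon+D)\,|\mathcal S|\big)$$

operations.

*Proof.* Let $w^*$ be that mode. Let $P$ be the law of the $M$ draws made by the algorithm, and let $P^*$ be the law of $M$ independent draws from $Q_{w^*}$. Let $A$ be the event $f(W(v^{(M)}))\ge f(w^*)-\varepsilon$.

Under $P^*$, Lemmas 5 and 6 bound the expectation of the nonnegative gap $f(w^*)-f(W(v^{(M)}))$ by $R/(M+1)\le\varepsilon/2$. So $P^*(A)\ge1/2$. The same lemmas and the chain rule give

$$\mathrm{KL}(P^*\|P)=\sum_{m=0}^{M-1}\mathbb E_{P^*}\mathrm{KL}\big(Q_{w^*}\,\|\,Q_{W(v^{(m)})}\big)\le R\log(eM).$$

By data processing, $\mathrm{KL}(P^*\|P)\ge P^*(A)\log(1/P(A))-\log2$. Hence $P(A)\ge\frac14(eM)^{-2R}$, and $eM\le6R/\varepsilon$.

Run the algorithm $\lceil12(6R/\varepsilon)^{2R}\rceil$ times, evaluate $f$ at each output in $O(D|\mathcal S|)$ operations, and keep the best. The failure probability is at most $e^{-3}<0.05$. ∎

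The exponential dependence on $r$ cannot be removed, even for the one-step posterior, whose moments take linear time. We use positive 1-in-3-SAT: given $N$ triples of Boolean variables, make exactly one variable in each triple true. This problem is NP-complete [19]. By the sparsification lemma [10] and the standard linear-size reduction from 3-SAT, it has no $2^{o(N)}$-time algorithm under the Exponential Time Hypothesis (ETH).

**Theorem 6.** It is NP-hard to find $w$ with $f(w)\ge\max f-0.1$, even with one observation, a symmetric prior and a network of constant height. Under ETH, this cannot be done in time $2^{o(r)}\operatorname{poly}(|\mathcal S|)$. Under randomized ETH, the same holds for randomized algorithms.

*Proof.* Take an instance with $N$ clauses. Order the occurrences of each variable cyclically, and let $o^+$ be the occurrence after $o$. The skeleton has the $6N$ variables $Y_{o,0}$ and $Y_{o,1}$. Its root is a sum of two *sides*.

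- On the left side, occurrence $o$ owns $Y_{o,0}$ and $Y_{o,1}$.
- On the right side, occurrence $o$ owns $Y_{o,0}$ and $Y_{o^+,1}$.

Each side is a product of one sum node per clause. That node selects one of the clause's three occurrences, sets the variables it owns to one, and sets those owned by the other two to zero.

Take $\gamma=100$. Choose an integer $b=\Theta(N)$ large enough that the error in Lemma 2 is at most $0.05$. The network has constant height, size $O(N^2)$ and leverage $O(N)$.

*The objective.* Under $\rho$, let $p$ be the probability of the left side. Let $\xi_C$ and $\xi'_C$ be the conditional distributions of the selection in clause $C$ on the two sides. For a distribution $\xi$ on three points, define

$$\kappa(\xi)=H(\xi)-2\gamma\sum_o\xi_o(1-\xi_o),\qquad\kappa^*=\max\kappa\ge0.$$

If a skeleton variable has left owner $o$ and right owner $o'$, the law of total variance gives

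$$y(1-y)=p\,\xi_o(1-\xi_o)+(1-p)\,\xi'_{o'}(1-\xi'_{o'})+p(1-p)(\xi_o-\xi'_{o'})^2.$$

The distribution $\rho_0$ is uniform on $2\cdot3^N$ trees. By subadditivity of entropy,

$$G_\infty(\rho)+\log(2\cdot3^N)\le H(p)+\sum_C\big[p\,\kappa(\xi_C)+(1-p)\,\kappa(\xi'_C)\big]-\gamma p(1-p)\sum_{(o,o')}(\xi_o-\xi'_{o'})^2.\tag{8}$$

The last sum runs over the owner pairs of the $6N$ variables. Equality holds when the selections are independent given the side.

*Two facts about $\kappa$.* First, if $\kappa(\xi)\ge-2$, then

$$\max_o\xi_o\ge\sum_o\xi_o^2\ge1-(2+\log3)/200>0.9.$$

Second, the two small coordinates of a maximizer are equal. Indeed, a maximizer is interior, because entropy has infinite slope at the boundary. So $\log\xi_o-4\gamma\xi_o$ does not depend on $o$. The small coordinates are therefore at most $e^{-3.2\gamma}<1/(4\gamma)$, and $\log t-4\gamma t$ is strictly increasing on $(0,1/(4\gamma))$.

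*Satisfiable instances have a high mode.* Suppose that the instance has a solution. Take $p=1/2$. In every clause on both sides, independently use a maximizer of $\kappa$ with its large coordinate at the true occurrence. The last sum in (8) vanishes, so both sides of (8) equal $\log2+N\kappa^*$.

*A near-optimal point reveals a solution.* For such an instance, let $f(w)\ge\max f-0.1$ and put $\rho=Q_w$. Since $G(Q_w)\ge f(w)$, the right side of (8) is at least $\log2+N\kappa^*-0.2$. This has three consequences.

1. We have $H(p)\ge\log2-0.2$, so $0.1<p<0.9$.
2. Every $\kappa(\xi_C)$ and $\kappa(\xi'_C)$ is at least $-2$, so each of these distributions has a coordinate above $0.9$.
3. Every owner pair satisfies $|\xi_o-\xi'_{o'}|<0.15$.

Round all coordinates to $0$ or $1$. Each clause then selects exactly one occurrence. For every $o$, the numbers $\xi_o$, $\xi'_o$ and $\xi_{o^+}$ round to the same value, so all occurrences of a variable agree. This is a solution. It is computed from $\lambda(w)$ in polynomial time, and checking it decides the instance. Since $r=O(N)$, the claims follow. ∎

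## 5 Conclusion

The number of separated modes of an SPN posterior is controlled by the weight of the data, relative to the prior, along a single induced tree. There is one mode up to an exact threshold. Far beyond that threshold, the worst-case count is $(r/\varepsilon)^{\Theta(r)}$, and the cost of approximating the highest mode to a fixed accuracy lies between $2^{\Omega(r)}$ and $2^{O(r\log r)}$, up to polynomial factors and assuming ETH. These bounds are most informative when the effective dimension is far below the number of weights, as in one-step updates of large networks. For very large data sets with weak priors, a count based on the number of weights can be better. It remains open whether the factor $\log r$ is needed in the running time or in the count of modes divided by deep valleys.
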